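# A Hierarchy of Minimax Rates for Sleeping Bandits with Dependent Losses and Awake Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with $K$ sleeping experts when the awake set and the losses are drawn jointly, i.i.d. over $T$ rounds, and regret is measured against the best ordering of the experts. With bandit feedback, known bounds place the minimax regret between $\sqrt{KT}$ and $K\sqrt{T\log K}$. We show that this gap contains an infinite hierarchy of rates. If the awake set differs from a fixed set in at most $r$ experts, the minimax regret is $K^{1-1/(2r)}\sqrt T$ up to logarithmic factors, for every fixed $r\ge1$, $K\ge 2r$ and $T\ge K^3$. For unrestricted awake sets and $T\ge K^3$, it is $K^{1-o(1)}\sqrt T$, so dependence alone is almost as costly as an adversary. For a feedback graph covered by $\theta$ cliques and fixed $r$, our algorithm has regret $\widetilde O(\sqrt{\theta^{1-1/r}KT})$. This is optimal for every disjoint union of $\theta$ cliques, in the same range of $K$ and $T$. The algorithm is not computationally efficient in general. The lower bound rests on a new potential argument for detecting a planted tensor from adaptively chosen samples.

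## 1. Introduction

In many sequential decision problems, only some actions are available at a given round. Kleinberg et al. (2010) formalized this as learning with *sleeping experts*. Their benchmark is the best ordering of the experts, where an ordering always selects its first awake expert. The learner's observations may also be limited. In the *feedback graph* model of Mannor & Shamir (2011), selecting an expert reveals the losses of its neighbors. Bandit feedback is the case with only self-loops.

Much of the work on random availability takes the awake set to be independent of the losses (Kanade et al., 2009; Neu & Valko, 2014; Saha et al., 2020). Gaillard et al. (2023) compare the resulting notions of regret. Cortes et al. (2019), who combined sleeping experts with feedback graphs, observed that independence fails whenever the input determines which experts are awake. This happens, for example, in learning with abstention. Their algorithm treats each awake set as a separate problem and competes with the best expert for that set. There may, however, be exponentially many awake sets. This leaves a basic question: if the benchmark remains the best ordering, how much does dependence cost?

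The known bounds are far apart even for bandit feedback. For i.i.d. losses independent of the awake sets, confidence-bound algorithms have regret $\widetilde O(\sqrt{KT})$, which is nearly optimal. Under dependence, one can run a contextual bandit algorithm (Auer et al., 2002; Dudík et al., 2011) on the $K!$ orderings and obtain $O(K\sqrt{T\log K})$. Kleinberg et al. (2010) prove a lower bound of $\Omega(K\sqrt T)$, but their instance is nonstationary. The usual i.i.d. lower bounds for contextual bandits (Agarwal et al., 2012) hide an unrelated best action in each context, which orderings cannot express when the awake sets overlap heavily. To our knowledge, the best lower bound for the i.i.d. dependent model was $\Omega(\sqrt{KT})$.

We determine the exponent of $K$ in this model and show how it varies with the awake sets. Say that a distribution has *radius* $r$ if every awake set differs from one fixed set in at most $r$ experts. For bandit feedback and $T\ge K^3$, the rates are as follows, up to logarithmic factors.

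| Model | Previous bounds | This paper |
|---|---|---|
| Dependent, radius $1$ | $\sqrt{KT}$ to $K\sqrt T$ | $\sqrt{KT}$ |
| Dependent, radius $2$ | $\sqrt{KT}$ to $K\sqrt T$ | $K^{3/4}\sqrt T$ |
| Dependent, fixed radius $r\le K/2$ | $\sqrt{KT}$ to $K\sqrt T$ | $K^{1-1/(2r)}\sqrt T$ |
| Dependent, unrestricted | $\sqrt{KT}$ to $K\sqrt T$ | $K^{1-o(1)}\sqrt T$ |

In every row there can be $\Theta(K)$ actions per round and $e^{\widetilde\Theta(K)}$ distinct benchmark policies. Bounds based on these two quantities therefore cannot distinguish the rows. At each fixed radius, our algorithm improves on such bounds by a polynomial factor.

Section 2 defines the model. Section 3 presents the algorithm, for an arbitrary feedback graph, and Section 4 gives the lower bound. Section 5 treats unbounded radius, including a model of independent availabilities where the rate falls short of $K\sqrt T$ by a factor that is superpolylogarithmic but subpolynomial. Section 6 applies the results to abstention. Proofs are in the appendices.

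## 2. Preliminaries

There are $K\ge2$ experts and a known directed graph $G$ on $[K]$ containing all self-loops. At round $t$, a pair $(A_t,\ell_t)$ is drawn independently from an unknown distribution $\mathcal D$, where $\emptyset\ne A_t\subseteq[K]$ and $\ell_t\in[0,1]^K$. The dependence between $A_t$ and $\ell_t$ is arbitrary. The learner sees $A_t$, selects $I_t\in A_t$ and incurs $\ell_t(I_t)$. It observes the losses of the out-neighbors of $I_t$ in $A_t$. A *clique* is a set of experts that all observe one another.

A *policy* $\pi$ maps each awake set, possibly at random, to one of its members. Its expected loss is $\mu(\pi)=\mathbb E[\ell(\pi(A))]$. An ordering $\sigma$ defines the policy that selects the first awake expert, $\sigma(A)$. The regret is

$$
\mathrm R_T=\mathbb E\Big[\sum_{t=1}^T\ell_t(I_t)\Big]-T\mu^*,\qquad \mu^*=\min_\sigma\mu(\sigma).
$$

Under independence this is the classical sleeping regret. The generalized sleeping regret of Cortes et al. (2019) takes the minimum over all policies. Our lower bounds therefore apply to it as well, whereas our upper bounds concern orderings only.

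The distribution has *radius $r$ about the core* $C\subseteq[K]$ if $|A\triangle C|\le r$ almost surely. Experts outside $C$ are called *specialists*. We write $\mathrm R_T^*(G,r)$ for the minimax regret over distributions of radius $r$ about a known core, maximized over the core. We write $\mathrm R^*_T(G)$ for the minimax regret over all distributions.

Logarithms are natural. Unless stated otherwise, $O$ and $\Omega$ hide universal constants, and a tilde hides factors polylogarithmic in $KT$.

## 3. Awake sets of bounded radius

Fix a core $C$, a radius $1\le r\le K$ and a horizon $T$. Let $n=K-|C|$, and partition $C$ into $\theta$ cliques, taking $\theta=1$ if $C$ is empty. Set

$$
\Lambda=\lceil2\log(KT)\rceil,\quad M=(r+1)\theta,\quad d=(3n\theta^{-1/r}+4r)\Lambda,\quad b=256(2r+1).
$$

### 3.1. Cells, groups and patches

**Cells.** Let $B\ge r$ be the least integer with $\binom Br\ge\theta$. Divide the specialists into $B$ blocks of size at most $\lceil n/B\rceil$. A *cell* is a set of $r$ blocks. Each awake set of radius $r$ is assigned, by a fixed rule, to a cell containing all its specialists. Let $p_c$ be the probability of cell $c$, and $\mu_c$ the expected loss conditioned on that cell. Cells of probability zero are ignored in the analysis.

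**Groups.** We split each awake set $A$ into $M$ possibly empty cliques $Q_g(A)$, indexed by *groups* $g\in[M]$. The first $\theta$ are the intersections of $A$ with the cliques of the core. For $j\le r$, the set $Q_{\theta+j}(A)$ consists of the $j$-th smallest specialist in $A$, if there is one. The remaining sets are empty.

**Patches.** The algorithm maintains a policy $\pi$, called the *incumbent*. For a group $g$ and an ordering $\sigma$, define the *patch*

$$
\pi^{g,\sigma}(A)=\begin{cases}\sigma(A)&\text{if }\sigma(A)\in Q_g(A),\\ \pi(A)&\text{otherwise.}\end{cases}
$$

Let $\mathcal H_{c,g}$ consist of $\pi$ and all the patches $\pi^{g,\sigma}$, restricted to cell $c$. Orderings that agree on the cell are counted once. The local and total *gains* of a group are

$$
\gamma(c,g)=\mu_c(\pi)-\min_{h\in\mathcal H_{c,g}}\mu_c(h)\in[0,1],\qquad W(g)=\sum_cp_c\,\gamma(c,g).
$$

Lemma 1 in Appendix A shows that there are at most $M$ cells and that $|\mathcal H_{c,g}|\le e^d$. It also shows that some group has total gain at least $(\mu(\pi)-\mu^*)/(2r+1)$.

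### 3.2. The SCOUT algorithm

In any round, each member of $\mathcal H_{c,g}$ either follows the incumbent or selects from the clique $Q_g(A)$. Learning this family is thus essentially a two-armed problem. We use exponential weights with importance-weighted losses, denoted EW and specified in Lemma 2.

Let $N_\delta=\lceil2^{10}d/\delta^2\rceil$ and $\eta_\delta=\sqrt{d/N_\delta}$. A *probe* of group $g$ in cell $c$ at scale $\delta$ uses $2N_\delta$ rounds of that cell. It follows $\pi$ in the first half. In the second half it runs a fresh copy of EW on $\mathcal H_{c,g}$ with rate $\eta_\delta$. The probe *votes* for $g$ if its average loss in the second half is lower than in the first by at least $\delta/2$.

> **ALGORITHM 1: SCOUT**
>
> **Init:** $\pi\leftarrow$ any policy.
>
> **for** $\varepsilon=1,\frac12,\frac14,\dots$ **do** the following *stage* $2b$ times:
>
> 1. For each $\delta=\varepsilon,2\varepsilon,4\varepsilon,\dots,1$, use a window of $2N_\delta\Lambda M\delta/\varepsilon$ rounds. Each cell runs consecutive probes at scale $\delta$ on its own rounds. Each probe draws its group independently and uniformly from $[M]$. Discard probes left unfinished at the end of the window.
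> 2. Let $\widehat g$ be a group with the most votes in this stage.
> 3. For the next $MN_\varepsilon$ rounds, each cell $c$ runs one fresh copy of EW on $\mathcal H_{c,\widehat g}$ with rate $\eta_\varepsilon$.
> 4. Replace $\pi$ by the policy that, in cell $c$, follows a member of $\mathcal H_{c,\widehat g}$ drawn from the average of that copy's weight vectors, including the initial and final ones.

**Theorem 1** *Let $G$ be any feedback graph. Suppose that $\mathcal D$ has radius $r$ about a core partitioned into $\theta$ cliques, with $n$ specialists. Then, for every $t\le T$, the regret of* SCOUT *satisfies*

$$
\mathrm R_t=O\Big(r^{5/2}\log^2(KT)\sqrt{\big(\theta+n\theta^{1-1/r}\big)\,t}\Big).
$$

Since $\theta+n\theta^{1-1/r}\le2K\theta^{1-1/r}$, the regret is $\widetilde O(\sqrt{\theta^{1-1/r}KT})$ for fixed $r$.

The saving comes from the order in which things are learned. Learning one group in one cell has complexity about $d$, so learning every group in every cell would have complexity $M^2d$. SCOUT instead tries every group on a sample of cells, and then learns one group in all cells. Both steps have complexity about $Md\approx\theta+n\theta^{1-1/r}$. The selected group need not be used by the best ordering, and the patches in different cells need not come from a common ordering. Any large gain reduces the gap to the benchmark.

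The core need not be known. One can spend $t_0=\lceil\sqrt{KT}\rceil$ rounds observing awake sets and choose any core within distance $r$ of all of them. By a union bound over the $2^K$ candidates, with probability at least $1-1/T$ a new awake set violates the radius with probability at most $(K+\log T)/t_0$. Playing arbitrarily on the initial and violating rounds costs $O(\sqrt{KT}\log(KT))$. The bound $\widetilde O(\sqrt{\theta^{1-1/r}KT})$ then holds whenever $\theta$ cliques cover $G$.

Several ingredients have precedents. Assigning tuples to tuples of blocks is a device from parallel query processing (Afrati & Ullman, 2010; Suri & Vassilvitskii, 2011). Estimating an optimum from small subproblems is central to property testing (Goldreich et al., 1998), and the active testers of Blum & Hu (2018) are particularly close. The allocation across scales follows the investment strategy of Levin (1987). Repeated patching resembles agnostic boosting (Kalai & Kanade, 2009) and the list updates of Tosh & Hsu (2022). The additional difficulty here is that the tests themselves incur regret, and the experts being tested may be far worse than the incumbent.

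## 4. Lower bound and minimax rates

**Theorem 2** *Suppose that $G$ contains disjoint sets $S$ and $V$, of sizes $m\ge1$ and $n\ge r\ge1$, such that no expert in $S$ is observed by another expert in $S\cup V$. For every $T\ge mn^2$ and every algorithm, there is a distribution of radius $r$ about $S$ on which*

$$
\mathrm R_T\ge2^{-10}\,8^{-r}\sqrt{n\,m^{1-1/r}\,T}.
$$

*This holds even if the algorithm knows the distribution of the awake sets.*

In the main construction, $r$ random specialists wake up in each round, and each specialist carries a hidden sign. One hidden expert of $S$ is slightly better or worse than average according to the product of the $r$ signs. A suitable ordering selects that expert exactly when all the signs are positive. Encoding a conjunction as an ordering is an idea of Kanade & Steinke (2014). The correlation between parities and conjunctions is familiar from agnostic learning (e.g., Feldman, 2012).

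The main step is to show that the hidden expert cannot be detected. The learner chooses which expert to sample after seeing the awake set, and may do so adaptively, so the usual second-moment calculation does not apply directly. Adaptive lower bounds are known for planted cliques (Rácz & Schiffer, 2020) and matrix sensing (Kacham & Woodruff, 2023). Our setting has two simultaneous constraints: a sampling budget, and a limited supply of each awake set. We handle both with a weighted sum of fourth powers of the Fourier coefficients of the likelihood ratio.

Together, Theorems 1 and 2 give the hierarchy.

**Theorem 3** *Let $G$ be a disjoint union of $\theta$ cliques of arbitrary sizes. For $r\ge1$, $K\ge2r$ and $T\ge K^3$,*

$$
\Omega(8^{-r})\ \le\ \frac{\mathrm R^*_T(G,r)}{\sqrt{\theta^{1-1/r}KT}}\ \le\ O\big(r^{5/2}\log^2T\big).
$$

*In particular, for bandit feedback and fixed $r$, the minimax regret is $\widetilde\Theta(K^{1-1/(2r)}\sqrt T)$.*

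The radius-one instance also indicates a correction to Theorem 3 of Cortes et al. (2019). As printed, that bound weights the contribution of each awake set by its probability. On the instance of Lemma 5 with $|S|=1$, it would give $O(\sqrt{T/n}\log T)$, whereas the worst-case regret is $\Omega(\sqrt{nT})$. Those weights therefore cannot be retained in general. We do not use that theorem.

## 5. Awake sets of unbounded radius

Taking $r$ of order $\sqrt{\log\theta}$ determines the exponent in the unrestricted model.

**Theorem 4** *Let $G$ be a disjoint union of $\theta$ cliques, and let $T\ge K^3$. Then*

$$
\Omega\Big(e^{-4\sqrt{\log\theta}}\sqrt{\theta KT}\Big)\le\mathrm R_T^*(G)\le\sqrt{2\theta KT\log K}.
$$

*For bandit feedback, $\mathrm R^*_T(G)=K^{1-o(1)}\sqrt T$.*

The upper bound is the standard one for exponential weights over all orderings. The lower bound shows that a stationary environment forces the same exponent as the adversary of Kleinberg et al. (2010).

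A subpolynomial correction of this kind can be real. Suppose that expert $i$ is awake with probability $q_i$, independently of the other experts, while the losses depend arbitrarily on the awake set. Call the vector $q$ *stable* if some $q_i$ equals one and $\sum_i\min(q_i,1-q_i)\le1$. On average, at most one expert then departs from its usual state.

**Theorem 5** *Fix $a\ge4$, and let $K\to\infty$ with $K^4\le T\le K^a$. With bandit feedback, the minimax regret for a known vector $q$, maximized over stable vectors, is*

$$
K\sqrt T\,\exp\Big(-(1+o(1))\sqrt{\tfrac12\log K\,\log\log K}\Big).
$$

Rounds with $r$ deviations become harder as $r$ grows, but they have probability at most $1/r!$. The rate is set by the rare rounds with about $\sqrt{2\log K/\log\log K}$ deviations.

## 6. Online learning with abstention

In online learning with abstention (Cortes et al., 2018), the learner may decline to predict at a known cost in $[0,1]$. We consider a variant with $m$ predictors in which using a predictor reveals only its own loss. This arises when a user rates the answer supplied but gives no label.

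Suppose that each input has $r$ categorical attributes with $k$ values each. A *blacklist* is a set of attribute values, and it rejects every input having one of them. The benchmark is the best pair of a predictor and a blacklist. To represent it, take the predictors as the core and introduce one specialist per attribute value. That specialist is awake when its value occurs, and its loss is the abstention cost. Orderings then represent exactly the benchmark pairs.

**Corollary 6** *For fixed $r$, $m\le k^r$ and $T\ge m(rk)^2$, the minimax regret of this problem, for the worst abstention cost, is $\widetilde\Theta(\sqrt{k\,m^{1-1/r}\,T})$.*

The generic contextual bandit bound is $\widetilde O(\sqrt{kmT})$. With a single attribute, Theorem 1 gives $\widetilde O(\sqrt{(m+k)T})$ for all $m$ and $k$. In that case the complexities of choosing a predictor and choosing where to abstain add. As attributes are added, the rate approaches their product.

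## 7. Conclusion

For bandit feedback and $T\ge K^3$, dependence between losses and awake sets multiplies the minimax regret by $K^{(1-1/r)/2}$ at fixed radius $r$, up to logarithms. Without a restriction on the radius, the factor is $K^{1/2-o(1)}$. We have not determined the subpolynomial factor in Theorem 4, the rates at short horizons, or the right parameter for every feedback graph. Our algorithm enumerates families of size up to $e^d$, and it remains open which of these rates can be attained in polynomial time.

## A. SCOUT

We first establish the properties of cells and groups. We then analyze a probe, a stage and the full algorithm. Write $W^*=\max_gW(g)$.

**Lemma 1** *There are at most $M$ cells, and $|\mathcal H_{c,g}|\le e^d$ for all $c,g$. For every incumbent, $W^*\ge(\mu(\pi)-\mu^*)/(2r+1)$.*

*Proof.* If $B=r$, there is one cell. Otherwise, minimality of $B$ gives

$$
\binom Br=\frac B{B-r}\binom{B-1}r<(r+1)\theta.
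$$

Also $\theta\le\binom Br\le(eB/r)^r$, so a cell contains at most $r\lceil n/B\rceil\le en\theta^{-1/r}+r$ specialists.

At most $r$ core experts sleep in any round. Hence an ordering can select a core expert only if it is among its first $r+1$ core experts. Its behavior on a cell is determined by the ordered list of these experts and the cell's specialists. Counting such lists, and adding the incumbent, gives

$$
|\mathcal H_{c,g}|\le K^{en\theta^{-1/r}+2r+1}+1\le e^d.
$$

Let $\sigma^*$ be an optimal ordering. Let $\Gamma$ consist of the $r$ specialist groups and the groups of the first $r+1$ core experts of $\sigma^*$. For every awake set $A$, exactly one $g\in\Gamma$ satisfies $\sigma^*(A)\in Q_g(A)$. Therefore

$$
\mu(\pi)-\mu^*=\sum_{g\in\Gamma}\big(\mu(\pi)-\mu(\pi^{g,\sigma^*})\big)\le\sum_{g\in\Gamma}W(g)\le(2r+1)W^*.\qquad\square
$$

The next lemma is the standard analysis of exponential weights (Auer et al., 2002; Mannor & Shamir, 2011).

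**Lemma 2** *Consider i.i.d. rounds with expected loss $\mu'$, and a family $\mathcal H$ of at most $e^d$ policies. Suppose that in each round $\mathcal H$ splits into at most $q$ known classes, such that following a policy reveals the losses of all policies in its class.*

*Let* EW *start with uniform weights $w_1$, follow $h_s\sim w_s$ at round $s$, and update by*

$$
\widehat\ell_s(h)=\frac{\ell_s(h(A_s))\,\mathbb I\{h_s\text{ is in the class of }h\}}{w_s(\text{class of }h)},\qquad w_{s+1}(h)\propto w_s(h)e^{-\eta\widehat\ell_s(h)}.
$$

*Define $e_s=\sum_hw_s(h)\mu'(h)-\min_h\mu'(h)\ge0$. Then, for every $N$,*

$$
\mathbb E\sum_{s=1}^Ne_s\le\frac d\eta+\frac{\eta qN}2.
$$

*Proof.* Apply $e^{-u}\le1-u+u^2/2$, valid for $u\ge0$, to the normalizing constants. For each $h$ this gives

$$
\sum_{s\le N}\big(\langle w_s,\widehat\ell_s\rangle-\widehat\ell_s(h)\big)\le\frac d\eta+\frac\eta2\sum_{s\le N}\langle w_s,\widehat\ell_s^{\,2}\rangle.
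$$

Given the past, $\widehat\ell_s(h)$ has mean $\mu'(h)$. Each class contributes at most one to the mean of $\langle w_s,\widehat\ell_s^{\,2}\rangle$. Take expectations with $h$ optimal. $\square$

For $\mathcal H_{c,g}$, we draw the incumbent's action once per round and share it among the policies. One class consists of the policies that follow the incumbent, and the other of those whose patch applies. The latter all select from an awake clique, so the lemma holds with $q=2$.

**Lemma 3** *A completed probe of $g$ in $c$ at scale $\delta$ votes with probability at least $1/2$ if $\gamma(c,g)\ge\delta$. It votes with probability at most $e^{-64d}$ if $\gamma(c,g)<\delta/4$. On any fixed initial segment of the probe, its expected total loss exceeds that of $\pi$ by $O(d/\delta)$.*

*Proof.* Put $N=N_\delta$, and let $\bar e=N^{-1}\sum_{s\le N}e_s$ refer to the second half. By Lemma 2, $\mathbb E\bar e\le2\sqrt{d/N}\le\delta/16$.

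The first-half average loss minus the second-half average loss equals $\gamma(c,g)-\bar e+\xi$. Here $\xi$ is a sum of $2N$ martingale differences, each with conditional range of length at most $1/N$. By the Azuma–Hoeffding inequality, each of the events $\xi>\delta/4$ and $\xi<-\delta/4$ has probability at most $e^{-N\delta^2/16}\le e^{-64d}$.

If $\gamma(c,g)<\delta/4$, a vote requires $\xi>\delta/4$, because $\bar e\ge0$. If $\gamma(c,g)\ge\delta$, the probe votes unless $\bar e>\delta/4$ or $\xi<-\delta/4$. By Markov's inequality, this exception has probability at most $1/4+e^{-64d}\le1/2$.

Finally, $\pi\in\mathcal H_{c,g}$ and every $e_s$ is nonnegative. The expected excess loss of an initial segment is thus at most $N\mathbb E\bar e=O(d/\delta)$. $\square$

**Lemma 4** *Condition on the history before a stage with parameter $\varepsilon$ and incumbent $\pi$. Let $H=\Lambda Md$ and $J=1+\log_2(1/\varepsilon)$.*

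1. *The stage has deterministic length between $H/\varepsilon^2$ and $O(H/\varepsilon^2)$.*
2. *Its first $t$ rounds have expected total loss at most $t\mu(\pi)+O(JH/\varepsilon)$.*
3. *If its length is at most $T$, the next incumbent $\pi'$ satisfies $\mathbb E\mu(\pi')\le\mu(\pi)-W^*/256+\varepsilon$.*

*Proof.* The window at scale $\delta$ has length between $H/(\delta\varepsilon)$ and $O(H/(\delta\varepsilon))$. Summing over the dyadic scales and adding $MN_\varepsilon$ proves the first claim.

Conditioned on the sequence of cells visited in the stage, the rounds are independent, with their respective conditional distributions. The boundaries of the probes are then fixed, and distinct probes are independent.

At scale $\delta$, at most $\Lambda M\delta/\varepsilon+M\le2\Lambda M\delta/\varepsilon$ probes start. By Lemma 3, their total expected excess loss is $O(H/\varepsilon)$. By Lemma 2, any initial segment of Step 3 has expected excess loss at most $Md/\eta_\varepsilon+\eta_\varepsilon MN_\varepsilon=O(Md/\varepsilon)$. Summing over the $J$ scales and averaging over the cell sequence proves the second claim.

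For the third claim, $T\ge N_\varepsilon$ implies $\varepsilon\ge32/\sqrt T$ and $J\le\Lambda$. We use the following Chernoff bounds for a sum $X$ of independent $[0,1]$-valued variables:

$$
\mathbb P(X>2\mathbb EX+\Lambda)\le e^{-\Lambda},\qquad\mathbb P\big(X<\tfrac12\mathbb EX-\Lambda\big)\le e^{-\Lambda}.\tag{1}
$$

*The votes estimate the gains.* Fix $g$, let $v(g)$ be its number of votes, and let $c_t$ be the cell at round $t$. Define

$$
U^-=\sum_\delta\sum_{t\in\text{window }\delta}\frac{\mathbb I\{\gamma(c_t,g)\ge\delta\}}{2N_\delta M},\qquad
U^+=\sum_\delta\sum_{t\in\text{window }\delta}\frac{\mathbb I\{\gamma(c_t,g)\ge\delta/4\}}{2N_\delta M}.
$$

For $\gamma\in[0,1]$, the dyadic scales satisfy $\sum_{\delta\le\gamma}\delta\ge\gamma-\varepsilon$ and $\sum_{\delta\le4\gamma}\delta\le8\gamma$. The window lengths therefore give

$$
\mathbb EU^-\ge\frac{\Lambda(W(g)-\varepsilon)}\varepsilon,\qquad\mathbb EU^+\le\frac{8\Lambda W(g)}\varepsilon.
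$$

Given the cell sequence, $v(g)$ is a sum of independent indicators. Each window has at most $M$ unfinished probes, and each probe selects $g$ with probability $1/M$. By Lemma 3, the conditional mean of $v(g)$ is at least $(U^--J)/2$. Apply (1) conditionally to $v(g)$, and then to $U^-$. With probability at least $1-2e^{-\Lambda}$,

$$
v(g)\ge\frac{\frac12\mathbb EU^--\Lambda-J}4-\Lambda\ge\Lambda\Big(\frac{W(g)}{8\varepsilon}-2\Big).\tag{2}
$$

With probability at least $1-Te^{-64d}$, no probe of any group votes while its local gain is below a quarter of its scale. On this event, $v(g)$ is at most the number of completed probes of $g$ with $\gamma(c,g)\ge\delta/4$. Given the cell sequence, that number is a sum of independent indicators with mean at most $U^+$. Applying (1) twice more shows that, outside a further event of probability $2e^{-\Lambda}$,

$$
v(g)\le4\mathbb EU^++3\Lambda\le\Lambda\Big(\frac{32W(g)}\varepsilon+3\Big).\tag{3}
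$$

Since $M\le2K^2$, the probability that (2) or (3) fails for some group is at most $4Me^{-\Lambda}+Te^{-64d}\le9/T^2\le\varepsilon/2$. If neither fails, $W(\widehat g)\ge W^*/256-5\varepsilon/32$. Gains lie in $[0,1]$, so

$$
\mathbb EW(\widehat g)\ge W^*/256-3\varepsilon/4.\tag{4}
$$

*The update realizes the gain.* Condition on $\widehat g$, and let $n_c$ be the number of rounds of cell $c$ in Step 3. Given $n_c$, apply Lemma 2 with $N=n_c+1$. This is legitimate because $w_{n_c+1}$ depends only on the first $n_c$ rounds. The averaged policy has expected excess loss at most $d/(\eta_\varepsilon(n_c+1))+\eta_\varepsilon$ over the best member of $\mathcal H_{c,\widehat g}$.

Since $n_c$ is binomial, $\mathbb E[1/(n_c+1)]\le1/(p_cMN_\varepsilon)$. Weighting the cells by $p_c$ gives

$$
\mathbb E[\mu(\pi')\mid\widehat g]\le\mu(\pi)-W(\widehat g)+\frac d{\eta_\varepsilon N_\varepsilon}+\eta_\varepsilon\le\mu(\pi)-W(\widehat g)+\frac\varepsilon{16}.
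$$

Together with (4), this proves the third claim. $\square$

*Proof.* [Theorem 1] Call the $2b$ stages with parameter $\varepsilon_j=2^{-j}$ *phase $j$*. Let $u$ and $u'$ be the values of $\mathbb E\mu(\pi)-\mu^*$ before and after a stage completed within the horizon. Lemmas 1 and 4 give

$$
u'\le(1-1/b)u+\varepsilon_j.
$$

Neither lemma requires the incumbent's gap to be nonnegative.

Suppose that $u\le4b\varepsilon_j$ at the start of phase $j$. The recursion preserves this bound throughout the phase. At its end,

$$
u\le b\varepsilon_j+3e^{-2}b\varepsilon_j\le4b\varepsilon_{j+1}.
$$

Initially $u\le1$, so the bound holds in every phase by induction.

Every stage started within the horizon has $J\le\Lambda+1$, since it is the first stage or follows a completed one. If round $t$ lies in phase $k$, Lemma 4 yields

$$
\mathrm R_t\le\sum_{j=0}^k2b\cdot O\Big(\frac H{\varepsilon_j^2}\,b\varepsilon_j+\frac{\Lambda H}{\varepsilon_j}\Big)=O\Big(\frac{b(b+\Lambda)H}{\varepsilon_k}\Big).
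$$

If $k\ge1$, then $t\ge2bH/\varepsilon_{k-1}^2$, and hence $\mathrm R_t=O((b+\Lambda)\sqrt{bHt})$. If $k=0$, the same bound follows from $\mathrm R_t\le t=O(bH)$. Finally, $b+\Lambda=O(r\Lambda)$ and $bH=O(r^3\Lambda^2(\theta+n\theta^{1-1/r}))$. $\square$

## B. Lower bound

All lower bounds below are averages over a finite family of distributions. By conditioning on its random seed, we may take the learner to be deterministic. We begin with a standard testing argument for radius one.

**Lemma 5** *Let $G$ be any graph, and let $S,V$ be disjoint nonempty sets with $|V|=n\le T$. Every algorithm has $\mathrm R_T\ge\sqrt{nT}/20$ on some distribution of radius one about $S$.*

*Proof.* Draw $z\in\{\pm1\}^V$ uniformly, and put $\varepsilon=\sqrt{n/(6T)}$. The awake set is $S\cup\{i\}$, with $i$ uniform in $V$. The experts in $S$ share a Bernoulli loss with mean $(1-\varepsilon z_i)/2$. All other losses are $1/2$. Ranking the specialists with $z_i=-1$ first, and $S$ next, selects the better option in every round.

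Even with full information, flipping $z_i$ changes the law of the past by KL divergence at most

$$
\frac Tn\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3T\varepsilon^2}n=\frac12.
$$

By Pinsker's inequality, the learner chooses the worse option with probability at least $1/4$ in each round. Each error costs $\varepsilon/2$, so the average regret is at least $\varepsilon T/8\ge\sqrt{nT}/20$. $\square$

Now let $r\ge2$ and $k=\lfloor n/r\rfloor$. Choose disjoint sets $V_1,\dots,V_r\subseteq V$ of size $k$. Let $\mathcal X$ be the family of $k^r$ sets containing exactly one element of each $V_j$. For $U\subseteq V$, write $\chi_U(z)=\prod_{i\in U}z_i$. The Fourier coefficients of a function $f$ on $\{\pm1\}^V$ are $\widehat f(U)=\mathbb E_z[f(z)\chi_U(z)]$.

We use two classical inequalities for the uniform measure on the cube (see O'Donnell, 2014, Chapters 9 and 10).

- **Hypercontractivity** (Bonami, 1970). If $f$ has degree at most $r$ and $q\ge2$, then $\|f\|_q\le(q-1)^{r/2}\|f\|_2$.
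- **Logarithmic Sobolev inequality** (Gross, 1975). If $\mathbb Ef^2=1$, then $\mathbb E[f^2\log f^2]\le2\sum_U|U|\widehat f(U)^2$.

**Lemma 6** *Let $w:\mathcal X\to[0,1]$ have mean $\rho$ under the uniform distribution. For every real function $F$ on the subsets of $V$,*

$$
\mathbb E_x\Big[w(x)\sum_UF(U)F(U\triangle x)\Big]\le\frac{4e\,\rho^{1-1/r}}k\sum_U(|U|+1)F(U)^2.
$$

*Proof.* We may assume that $\rho>0$ and $\sum_UF(U)^2=1$. Define

$$
f=\sum_UF(U)\chi_U,\qquad Y=\mathbb E_x[w(x)\chi_x],\qquad\kappa=\rho^{1-1/r}/k.
$$

The left side of the claim is $\mathbb E[f^2Y]$. The polynomial $Y$ has degree $r$, with $|Y|\le\rho$ and $\mathbb EY^2\le\rho/k^r$.

For an integer $j\ge1$, put $q=2j/r\le j$. Then $\|Y\|_q\le j^{r/2}\|Y\|_2$, by hypercontractivity if $q\ge2$ and by Jensen's inequality otherwise. It follows that

$$
\mathbb E|Y|^j\le\rho^{j-q}\,\mathbb E|Y|^q\le\rho^{j-2j/r}\,j^j\,(\rho/k^r)^{j/r}=(j\kappa)^j\le j!\,(e\kappa)^j.
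$$

Thus $\mathbb E\exp(Y/(2e\kappa))\le\sum_{j\ge0}2^{-j}=2$. The variational inequality for relative entropy, applied to the density $f^2$, gives

$$
\mathbb E[f^2Y]\le2e\kappa\big(\mathbb E[f^2\log f^2]+\log2\big).
$$

The logarithmic Sobolev inequality completes the proof. $\square$

The next lemma handles adaptive sampling. Its potential has an exponent that decreases over time to absorb the degree term of Lemma 6. This is in the spirit of Gross's derivation of hypercontractivity.

**Lemma 7** *Let $\omega,\beta,\varepsilon\in(0,1]$. At each round $t\le T$, a function $w_t:\mathcal X\to\{0,1\}$ of mean $\rho_t$ is chosen from the past, subject to $\sum_t\rho_t\le\beta T$ on every path. Independently of the past and of one another, draw $\iota_t\sim\mathrm{Bernoulli}(\omega)$, a uniform $x_t\in\mathcal X$ and a uniform sign $y_t$. Define*

$$
Z_t(z)=\prod_{s\le t}\big(1+\varepsilon\,\iota_sw_s(x_s)\,y_s\,\chi_{x_s}(z)\big).
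$$

*If*

$$
\omega T\Big(\frac{108\,\varepsilon^2\beta^{1-1/r}}k+3\varepsilon^4\beta\Big)\le\frac1r,\tag{5}
$$

*then $\mathbb E\big[(\mathbb E_zZ_T(z))^4\big]\le2$.*

*Proof.* Set $\lambda_0=1/r$ and $\lambda_t=\lambda_{t-1}-\zeta_t$, where

$$
\zeta_t=\omega\Big(\frac{108\,\varepsilon^2\rho_t^{1-1/r}}k+3\varepsilon^4\rho_t\Big).
$$

The value $\lambda_t$ is determined before round $t$. By concavity, $\sum_t\rho_t^{1-1/r}\le T\beta^{1-1/r}$, so (5) ensures $0\le\lambda_t\le1/r$. Define

$$
\Psi_t(\lambda)=\sum_Ue^{\lambda(|U|+1)}\widehat Z_t(U)^4.
$$

We show that $\Psi_t(\lambda_t)$ is a supermartingale.

Condition on the past, and write $f=\widehat Z_{t-1}$ and $F(U)=e^{\lambda_t(|U|+1)/2}f(U)^2$. Then

$$
\Psi_{t-1}(\lambda_t)=\sum_UF(U)^2,\qquad\Psi'_{t-1}(\lambda_t)=\sum_U(|U|+1)F(U)^2.
$$

If $\iota_tw_t(x_t)=0$, then $Z_t=Z_{t-1}$. Otherwise $\widehat Z_t(U)=f(U)+\varepsilon y_tf(U\triangle x_t)$. The mean of its fourth power over $y_t$ is

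$$
f(U)^4+6\varepsilon^2f(U)^2f(U\triangle x_t)^2+\varepsilon^4f(U\triangle x_t)^4.
$$

The sizes of $U$ and $U\triangle x_t$ differ by at most $r$, so their exponential weights differ by a factor of at most $e$. Summing over $U$ gives

$$
\begin{aligned}
\mathbb E[\Psi_t(\lambda_t)\mid\text{past}]
&\le\Psi_{t-1}(\lambda_t)+6\sqrt e\,\omega\varepsilon^2\,\mathbb E_x\Big[w_t(x)\sum_UF(U)F(U\triangle x)\Big]+e\,\omega\varepsilon^4\rho_t\Psi_{t-1}(\lambda_t)\\
&\le\Psi_{t-1}(\lambda_t)+\zeta_t\Psi'_{t-1}(\lambda_t)\\
&\le\Psi_{t-1}(\lambda_{t-1}).
\end{aligned}
$$

The second inequality uses Lemma 6, $24e^{3/2}<108$ and $\Psi_{t-1}\le\Psi'_{t-1}$. The third uses convexity of $\Psi_{t-1}$.

Since $\mathbb E_zZ_T(z)=\widehat Z_T(\emptyset)$ and $\lambda_T\ge0$, the required moment is at most $\Psi_0(\lambda_0)=e^{1/r}\le2$. $\square$

We state the resulting regret bound in a form that also covers Theorem 5.

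**Lemma 8** *Let $S,V$ be as in Theorem 2, with $r\ge2$ and $m\ge2^{3r+8}$. Fix a law of awake sets with $S\subseteq A\subseteq S\cup V$ and $\mathbb P(A=S\cup x)=\omega/k^r$ for each $x\in\mathcal X$. If $\omega T\ge mn^2$, then for every algorithm there is a distribution with this law of awake sets on which*

$$
\mathrm R_T\ge2^{-10}\,8^{-r}\sqrt{n\,m^{1-1/r}\,\omega T}.
$$

*Proof.* Set

$$
\beta=\frac{4^{r+3}}m\le2^{-r-2},\qquad\varepsilon^2=\frac k{216\,r\,\beta^{1-1/r}\,\omega T}.
$$

Because $1/\beta\le m$ and $\omega T\ge mk^2$, we have $\varepsilon<1$. The first term on the left of (5) equals $1/(2r)$. The second is at most $3mk^2/(216^2r^2\omega T)\le1/(2r)$. Thus (5) holds.

*The instances.* Call a round *informative* if $A=S\cup x$ for some $x\in\mathcal X$. Under the null law $\mathbb P_0$, the experts in $S$ have independent $\mathrm{Bernoulli}(1/2)$ losses, and all other losses equal $1/2$. For $a\in S$ and $z\in\{\pm1\}^V$, the law $\mathbb P_{a,z}$ makes one change: in informative rounds, the loss of $a$ is Bernoulli with mean $(1-\varepsilon\chi_x(z))/2$. Choose $a$ and $z$ uniformly, and let $\mathbb P_a$ be the mixture of transcript laws over $z$.

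Consider an ordering that starts with the specialists having $z_i=-1$, followed by $a$. In an informative round, it selects $a$ exactly when all signs in $x$ are positive. In that case $\chi_x(z)=1$. Its expected loss, averaged over $z$, is therefore $1/2-\varepsilon\omega2^{-r}/2$.

Let $w_t^a(x)$ indicate whether the learner, given its past, would select $a$ on the awake set $S\cup x$. Let $\rho_t^a$ be the mean of $w^a_t$. The learner's conditional expected loss is $1/2$ unless it selects $a$ in an informative round, when it is at least $(1-\varepsilon)/2$. The average regret is thus at least

$$
\frac{\varepsilon\omega}2\Big(2^{-r}T-\frac1m\sum_{a\in S}\mathbb E_a\sum_{t\le T}\rho_t^a\Big).\tag{6}
$$

*The hidden expert is rarely selected.* Let $E_a$ be the event $\sum_{t\le T}\rho_t^a>\beta T$. On every transcript $\sum_a\rho_t^a\le1$, so $\sum_a\mathbb P_0(E_a)\le1/\beta$.

Modify $\mathbb P_{a,z}$ by switching to the null law from the first round $t$ at which $\sum_{s\le t}\rho_s^a>\beta T$. This condition is determined before round $t$, so the modification does not change the probability of $E_a$.

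By the assumption on $G$, the loss of $a$ is observed only when $a$ is selected. The likelihood ratio of the modified transcript with respect to $\mathbb P_0$ is therefore the variable $Z_T(z)$ of Lemma 7. In this identification, $\iota_t$ indicates an informative round, $y_t=1-2\ell_t(a)$, and

$$
w_t=w_t^a\,\mathbb I\Big\{\sum_{s\le t}\rho_s^a\le\beta T\Big\}.
$$

The Cauchy–Schwarz inequality and Lemma 7 give

$$
\mathbb P_a(E_a)=\mathbb E_0\big[\mathbb I\{E_a\}\,\mathbb E_zZ_T(z)\big]\le2\sqrt{\mathbb P_0(E_a)}.
$$

By concavity, $m^{-1}\sum_a\mathbb P_a(E_a)\le2/\sqrt{\beta m}=2^{-r-2}$. Consequently,

$$
\frac1m\sum_a\mathbb E_a\sum_t\rho_t^a\le\beta T+2^{-r-2}T\le2^{-r-1}T.
$$

Substituting in (6) and using $k\ge n/(2r)$, the average regret is at least

$$
2^{-r-2}\varepsilon\omega T\ge\frac{2^{-2r-5}}{\sqrt{432}\,r}\sqrt{n\,m^{1-1/r}\,\omega T}\ge2^{-10}8^{-r}\sqrt{n\,m^{1-1/r}\,\omega T}.\qquad\square
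$$

*Proof.* [Theorem 2] If $r\ge2$ and $m\ge2^{3r+8}$, apply Lemma 8 with $\omega=1$. Otherwise $\sqrt{m^{1-1/r}}\le16\cdot8^{r/2}$, and Lemma 5 gives the claim. In both cases the law of the awake sets is fixed in advance. $\square$

## C. Minimax rates

*Proof.* [Theorem 3] Every core can be partitioned into at most $\theta$ cliques, so Theorem 1 gives the upper bound.

For the lower bound, suppose first that $\theta\ge2$. Let $S$ contain one expert from each of the $\lfloor\theta/2\rfloor$ smallest cliques, and let $V$ be the union of the remaining cliques. Then $m\ge\theta/3$, $n\ge K/2\ge r$ and $mn^2\le T$, so Theorem 2 applies. If $\theta=1$, apply Lemma 5 with $|S|=1$ and $n=K-1$. $\square$

*Proof.* [Theorem 4] For the upper bound, apply Lemma 2 to all orderings, with $q=\theta$, $d=K\log K$ and $\eta=\sqrt{2d/(\theta T)}$.

For the lower bound, let $u=\sqrt{\log\theta}$ and $r=\max(1,\lfloor u\rfloor)$. Then $K\ge2r$ and $u/2\le r\le u+1$. Hence $8^{-r}\theta^{-1/(2r)}\ge e^{-4u}/8$, and Theorem 3 gives the result. $\square$

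*Proof.* [Theorem 5] Write $L=\log K$.

*Upper bound.* Take $C=\{i:q_i\ge1/2\}$. The experts deviate from $C$ independently, with probabilities summing to at most one. A union bound over sets of $r$ experts gives $\mathbb P(|A\triangle C|\ge r)\le1/r!$.

For each $r\in[K]$, run a separate copy of SCOUT on the rounds with $\max(1,|A\triangle C|)=r$. Conditioned on which rounds go to which copy, each copy receives an i.i.d. sequence, to which Theorem 1 applies. Copy $r$ receives at most $T/r!$ rounds in expectation. Allowing each copy its own ordering can only strengthen the benchmark. Jensen's inequality therefore gives

$$
\mathrm R_T\le O\big(\log^2(KT)\big)\,K\sqrt T\sum_{r\ge1}r^{5/2}\exp\Big(-\frac12\Big(\frac Lr+\log r!\Big)\Big).\tag{7}
$$

If $r\le\sqrt L/\log L$, then $L/r\ge\sqrt L\log L$. For all larger $r$, uniformly, $\log r!\ge r(\log r-1)\ge(\frac12-o(1))r\log L$. The arithmetic–geometric mean inequality then shows that

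$$
\min_{r\ge1}\Big(\frac Lr+\log r!\Big)\ge(1-o(1))\sqrt{2L\log L}.
$$

The terms of the sum in (7) with $r\le L$ total at most $L^{7/2}\exp(-(1-o(1))\sqrt{\frac12L\log L})$. Those with $r>L$ total $O(e^{-L})$. Since $T\le K^a$, all factors polynomial in $L$ and $\log T$ are absorbed in the $o(1)$ term.

*Lower bound.* Take $m=\lfloor K/2\rfloor$, $n=K-m$ and $r=\lceil\sqrt{2L/\log L}\rceil$. Set $q_i=1$ on $S$, $q_i=1/(rk)$ on $V_1\cup\dots\cup V_r$, and $q_i=0$ elsewhere. This vector is stable. It gives a law of awake sets as in Lemma 8, with

$$
\omega=r^{-r}\Big(1-\frac1{rk}\Big)^{rk-r}\ge\frac{r^{-r}}e=K^{-o(1)}.
$$

For large $K$, we have $m\ge2^{3r+8}$ and $\omega T\ge K^3\ge mn^2$. Lemma 8 gives regret at least

$$
K\sqrt T\exp\Big(-\frac L{2r}-\frac r2\log r-O(r)\Big)=K\sqrt T\exp\Big(-(1+o(1))\sqrt{\tfrac12L\log L}\Big).\qquad\square
$$

*Proof.* [Corollary 6] Apply Theorem 1 with $\theta=m$ and $n=rk$. The condition $m\le k^r$ implies $m\le km^{1-1/r}$, which gives the upper bound.

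If $r\ge2$ and $m\ge2^{3r+8}$, the instances of Lemma 8 with $\omega=1$ are abstention problems with uniform attributes and cost $1/2$. They give the lower bound. Otherwise, $m^{1-1/r}$ is bounded in terms of $r$. In that case, hold all attributes but the first constant, and use the instance of Lemma 5 on the $k$ values of the first attribute. This gives $\Omega(\sqrt{kT})$, as required. $\square$
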